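\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cond}{Condition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\rew}{\mathfrak R}
\newcommand{\fee}{\mathfrak r}
\newcommand{\imp}{\mathfrak a}
\newcommand{\CE}{\operatorname{CE}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\title{\textbf{Oracle-Free Rewards for Liquidity Providers in Automated Market Makers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the optimal reward that a risk-neutral automated market maker offers to a liquidity provider (LP) with exponential utility when the venue has no price oracle. The LP observes the external price privately and may submit anonymous orders of her own. Order intensities are known convex functions of the price, and the venue ranks rewards by the expected profit they guarantee over all LP behaviour and all martingale prices. We characterize the rewards with a given guarantee. Under integrability conditions, and for any trading function, an optimal reward consists of the fees, a rent, and a forward contract settled on order counts.

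We then price the oracle in a pool that the LP rebalances after each order, with a Brownian price, piecewise linear intensities and a moderate fee. When orders become $n$ times smaller and more frequent, giving up the oracle costs $(\kappa+o(1))/\sqrt n$, with $\kappa$ explicit. The same constant holds in the leader-follower game, under a second-moment bound on the LP's marginal utility. In this pool, rewards built from a fee share and the paths of the pool's price and reserve, such as time-weighted average prices, lose an amount that does not vanish.
\end{abstract}

\section{Introduction}

An automated market maker (AMM) is a program that trades against its own reserves. It knows its quotes and the orders it has received. It does not know the price on other venues unless an oracle reports it, and it does not know who is behind an order.

The losses of liquidity providers (LPs) are driven by the external price \citep{milionis}, and several designs bring that price into the pool through an oracle \citep{bergault,amini}. Another line of work uses the pool's own price as the oracle \citep{angeris}. \citet{muller} compute the cost of manipulating such prices and optimize within weighted means and medians; see \citet{duffie} for benchmark design in traditional markets. \citet{adams} auction the right to collect a pool's fees in exchange for a rent.

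\citet{aqsha} ask which reward the venue should pay to a risk-averse LP, and formulate the question as a leader-follower game. They build on the make-take contracts of \citet{euch}; see also \citet{baldacci}. In these papers the optimal contract insures the provider through an integral against the external price, so an AMM cannot pay it unaided. The provider is also unable to submit orders, whereas the LP of an AMM can both move the pool's price and inflate its order count. \citet{li} study rebates and stipends, whose payment needs no price, but they fix the form of the contract.

In this paper the reward is an arbitrary function of what the venue records, including any messages from the LP. The LP sees the external price and may add orders, but she cannot suppress those of other traders. The venue is risk neutral, knows the initial price and the intensity functions, and can enforce payments of either sign. We obtain the following results.

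\begin{enumerate}
\item Suppose that intensities are convex in the external price, as in \citet{aqsha} and \citet{avellaneda}. Call the \emph{guarantee} of a reward the venue's lowest expected profit over all LP behaviour and all martingale prices. Theorem~\ref{thm:rep} characterizes the rewards with a given guarantee. Theorem~\ref{thm:opt} shows, under exponential moment conditions, that one explicit rule maximizes the guarantee. The LP keeps the fees, pays a rent, and trades a forward with the venue, at a price corrected by a charge on each arriving order. The trading function, the volatility and her risk aversion affect only the rent.

\item Take a pool that the LP rebalances after each order, with a Brownian price, the intensities of \citet{aqsha} and a moderate fee. The value lost without an oracle is then exactly that of a deterministic control problem (Theorem~\ref{thm:exact}). If orders are $n$ times smaller and more frequent, it equals $(\kappa+o(1))/\sqrt n$ with $\kappa$ explicit (Theorem~\ref{thm:sqrt}). A venue that knows the law of the price and relies on the LP's best response cannot improve $\kappa$, as long as her normalized marginal utility has $L^2$ norm $o(\sqrt n)$.

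\item In the same pool, suppose that the reward is a fixed share of the fees plus any function of the paths of the pool's price and reserve. Then the loss stays bounded away from zero as $n$ grows (Theorem~\ref{thm:twap}). This holds for the guarantee, and for the leader-follower game with a fixed bound on the above norm. It covers every time-weighted mean or median of the pool's price.
\end{enumerate}

We know of no earlier solution of this contracting problem over all rewards. Several ingredients come from elsewhere. Contracts on falsifiable signals are studied by \citet{lacker} and \citet{clausen}, and guarantees by \citet{chassang} and \citet{carroll}. \citet{cole} show, in a different model, that optimal insurance of hidden risk reduces to self-insurance in a market. \citet{delattre} estimate the efficient price from non-strategic order flow. Our duality adapts the argument of \citet{jouini} that places a martingale inside a bid-ask spread, and our leader-follower bound uses a first-order condition of the type in \citet{williams}. The new step is to identify the dual measures of the forward market with the records that the LP is able to forge.

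Section~\ref{sec:model} sets up the model, and Section~\ref{sec:venue} solves the problem of the venue. Section~\ref{sec:price} computes the price of an oracle, and Section~\ref{sec:num} evaluates our bounds on calibrated parameters. Proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{Probabilistic framework}

Fix a horizon $T>0$; integrals without limits run over $[0,T]$. The counting processes $N^+$ and $N^-$ record anonymous sell and buy orders of size $\xi>0$. Each pays a fee $\fee>0$, so the venue collects
\[
F=\fee\,(N^+_T+N^-_T).
\]
The predictable processes $Y$ and $Z$ are the pool's reserve of the risky asset and its marginal price. A representative LP may submit anonymous orders. She may also sign transactions, which pay no fee, and post predictable messages; we collect these in $m$. The \emph{record} is $(N^+,N^-,Y,Z,m)$. The rules of the pool, including its trading function, enter only as a set of permitted records. A \emph{reward} $\rew$ is a real-valued measurable function of the record, paid to the LP at time $T$.

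The external price $S$ starts from a public value $S_0$ and is not recorded. When it equals $s$, genuine orders arrive on side $i\in\{+,-\}$ with intensity $\lambda^i_t(s)\ge0$.

\begin{cond}\label{c:convex}
The intensities are upper envelopes of countably many lines:
\[
\lambda^i_t(s)=\sup_{j:\ i(j)=i}\,\big(u^j_t+v_j\,s\big).
\]
Line $j$ has a side $i(j)$, a constant slope $v_j$, and a predictable intercept $u^j$ that is a functional of the record. At least one slope is positive and at least one is negative.
\end{cond}

The intensities of \citet{aqsha},
\begin{equation}\label{eq:lin}
\lambda^\pm_t(s)=\max\{a_0,\ b(Y_t)\pm a_3(Z_t-s)\},\qquad b(y)=a_1+a_2y,\qquad a_0,a_3>0,
\end{equation}
satisfy Condition~\ref{c:convex} with four lines. The exponential intensities of \citet{avellaneda} satisfy it with their tangents of rational slope.

A \emph{scenario} is a filtered probability space, satisfying the usual conditions and with $\mathcal F_0$ trivial, that carries an adapted permitted record and processes $S,\bar N^+,\bar N^-$ such that:
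\begin{enumerate}
\item[(i)] $S$ is a c\`adl\`ag martingale on $[0,T)$ that starts from $S_0$;
\item[(ii)] $\bar N^\pm$ are counting processes with intensities $\lambda^\pm_t(S_{t-})$, and $N^\pm-\bar N^\pm$ are non-decreasing;
\item[(iii)] $\E\big[\bar N^+_T+\bar N^-_T+\int(|S_t|+|u^j_t|)\dd t\big]<\infty$ for each $j$.
\end{enumerate}
Here $\bar N^\pm$ count the genuine orders, and $N^\pm-\bar N^\pm$ count the LP's anonymous orders.

\subsection{The problem of the follower: the representative LP}

The LP chooses from a set $\mathcal A$ of strategies. A strategy $\pi$ specifies a scenario and a random variable $\Sigma$, the joint surplus, which is her trading profit plus $F$. Her terminal wealth and its certainty equivalent are
\[
X=\Sigma-F+\rew,\qquad \CE^\pi(X)=-\frac1\gamma\log\E^\pi\big[e^{-\gamma X}\big],
\]
where $\gamma>0$. She \emph{accepts} $\rew$ if $\sup_{\pi\in\mathcal A}\CE^\pi(X)\ge0$.

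\begin{cond}\label{c:LP}
Under each strategy, $\Sigma$, $\bar N^\pm_T$ and every $\int|u^j_t|\dd t$ have finite exponential moments of all orders. Moreover, the LP may modify any strategy by signing all her orders, so that $N^\pm=\bar N^\pm$, and by posting any predictable messages. This leaves $\Sigma$, $\bar N^\pm$ and the $u^j$ unchanged.
\end{cond}

\subsection{The problem of the leader: the venue}

The venue is risk neutral and earns $F-\rew$. We use two criteria.

A reward published on a blockchain is open to anyone, including a risk-neutral attacker who knows the volatility better than the venue does. This motivates the \emph{guarantee} and its optimal value,
\[
g(\rew)=\inf_{\text{scenarios}}\E[F-\rew],\qquad V^G=\sup\{g(\rew):\text{the LP accepts }\rew\}.
\]
An expectation is $-\infty$ when the negative part is not integrable.

The second criterion is the leader-follower one. For $K>1$, let $V^S(K)$ be the supremum of $\E^\pi[F-\rew]$ over pairs $(\rew,\pi)$ such that $\pi$ maximizes $\CE^\pi(X)$, the maximum is non-negative, and
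\begin{equation}\label{eq:tail}
\E^\pi[M^2]\le K^2,\qquad\text{where}\quad M=\frac{e^{-\gamma X}}{\E^\pi[e^{-\gamma X}]}.
\end{equation}
The bound \eqref{eq:tail} is a quantitative analogue of the moment condition on rewards in \citet{aqsha}. It limits the rare and enormous penalties of \citet{mirrlees}.

\section{Solving the problem of the venue}\label{sec:venue}

\subsection{Contract representation}

A \emph{hedge} $\alpha$ consists of a constant $\theta_0$ and bounded predictable processes $\alpha^j\ge0$, of which finitely many are non-zero, such that
\[
\theta_t=\theta_0-\sum_jv_j\int_0^t\alpha^j_s\dd s\qquad\text{satisfies}\qquad\theta_T=0.
\]
Its payoff is
\begin{equation}\label{eq:G}
G^\alpha=\theta_0S_0-\sum_j\int\alpha^j_t\,\big(\mathrm dN^{i(j)}_t-u^j_t\dd t\big).
\end{equation}
We write $\bar G^\alpha$ for the same expression with $\bar N$ in place of $N$. Thus $G^\alpha\le\bar G^\alpha$, with equality when the LP signs all her orders.

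For the intensities \eqref{eq:lin}, let $\alpha^\pm$ be the weights on the sloping lines and $\beta^\pm$ those on the floors. Then $\dot\theta=a_3(\alpha^+-\alpha^-)$ and
\[
G^\alpha=\underbrace{\theta_0S_0+\int Z_t\dd\theta_t}_{\text{forward trades}}\ -\ \underbrace{\sum_i\int\alpha^i_t\big(\mathrm dN^i_t-b(Y_t)\dd t\big)-\sum_i\int\beta^i_t\big(\mathrm dN^i_t-a_0\dd t\big)}_{\text{charges on order arrivals}}.
\]
The LP holds a short position $\theta$ against the venue and adjusts it at the pool's price. While she buys it back, she would like to depress $Z$. Doing so attracts buy orders, each of which costs her $\alpha^-$, and on average this removes her gain. She cannot hide those orders, and adding orders never helps her.

The first theorem says that these are the only payoffs the venue can safely offer.

\begin{theorem}\label{thm:rep}
Assume Condition~\ref{c:convex}. Let $\rew$ be a reward and $g\in\R$. Then $g(\rew)\ge g$ if and only if, in every scenario,
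\[
\inf_{\text{hedges }\alpha}\ \E\Big[\big(\rew-(F-g+\bar G^\alpha)\big)^+\Big]=0.
\]
\end{theorem}

\subsection{The optimal reward}

The LP can run a hedge through messages, and the venue can enforce $\theta_T=0$ by the following \emph{closing rule}. At time zero she posts $\theta_0$, a finite set of lines and a cap on their weights. She then posts the weights as time passes, and invalid messages are read as zero. The venue fixes a speed $\bar w$ larger than $|\theta_0|/T$ and than any $|\dot\theta|$ that the cap allows. If $|\theta_t|$ reaches $\bar w(T-t)$ before $T$, the venue takes over and closes the position at speed $\bar w$, using one line whose slope has the required sign.

The outcome is always a hedge, and the rule does not intervene on paths where her own instructions close the position. We denote the resulting payoff by $G$. It is a function of the record.

\begin{theorem}\label{thm:opt}
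Assume Conditions~\ref{c:convex} and~\ref{c:LP}, and suppose that
\[
g^*=\sup_{\pi\in\mathcal A}\ \sup_{\text{hedges }\alpha}\CE^\pi(\Sigma+\bar G^\alpha)
\]
is finite. Then $V^G=g^*$, and this value is attained by
\begin{equation}\label{eq:opt}
\rew^*=F-g^*+G.
\end{equation}
Moreover, for every reward $\rew$, every real $g\le g(\rew)$ and every $\pi\in\mathcal A$,
\begin{equation}\label{eq:dom}
\CE^\pi(\Sigma-F+\rew)\le\sup_\alpha\CE^\pi(\Sigma-g+\bar G^\alpha).
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:A}. Inequality \eqref{eq:dom} holds strategy by strategy. Whatever the LP does under some other reward, she can trade in the same way under a reward of the form \eqref{eq:opt}, with the same guarantee for the venue, and lose arbitrarily little.

\begin{rem}
The proof that $\rew^*$ guarantees $g^*$ uses only that the lines lie below the true intensities. A venue that underestimates its order flow keeps its guarantee.
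\end{rem}

\section{Solving for the price of an oracle}\label{sec:price}

\subsection{The rebalanced pool}

For explicit values we take the intensities \eqref{eq:lin} and the following version of the market of \citet{aqsha}. There is a single LP, who changes the reserve at speed $\nu$ and pays $\imp\nu^2$ per unit of time to do so, with $\imp>0$. Orders are filled at the marginal price. Since the LP may trade with the pool, we let her reverse each order at the external price and set the quote $Z$ freely. Thus no rule ties $(Y,Z)$ to $N^\pm$.

Formally, $\mathcal A$ consists of all scenarios in which $\bar N^+$ and $\bar N^-$ have no common jumps and
\[
S_t=S_0+\sigma W_t,\qquad Y_t=Y_0+\int_0^t\nu_s\dd s,\qquad |\nu|\le\nu_\infty,\qquad D=S-Z\ \text{ is bounded}.
\]
Here $\sigma>0$, $W$ is a Brownian motion of the filtration, $\nu$ is predictable, and the bound on $D$ may depend on the strategy. The LP's own orders are transfers, so
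\[
\Sigma=-\imp\int\nu_t^2\dd t+\sigma\int Y_t\dd W_t+\sum_{i=\pm}\int(\fee+i\,\xi D_t)\dd\bar N^i_t .
\]
Condition~\ref{c:LP} holds because the intensities are bounded under each strategy. We write
\[
\ell^\pm(y,D)=b(y)\mp a_3D,\qquad\lambda^\pm(y,D)=\max\{a_0,\ell^\pm(y,D)\},\qquad d(y)=\frac{b(y)-a_0}{a_3}.
\]

\begin{cond}\label{c:par}
We have $a_1>a_0$, $a_2\ge0$, $\ a_2\fee T/\imp\le\nu_\infty<Y_0/T$, and $a_3\fee\le3\xi(a_1-a_0)$.
\end{cond}

The last inequality ensures that mispricing the pool to collect fees does not pay. Indeed, orders add to the surplus at the mean rate $2\fee\,b(Y)-c(Y,D)$, where
\[
c=\xi D\,(\lambda^--\lambda^+)-\fee\,(\lambda^++\lambda^--2b).
\]
For $|D|\le d$ we have $c=2a_3\xi D^2$. For $|D|>d$, the bound $\fee\le3\xi d$ gives
\begin{equation}\label{eq:c}
c=a_3\big[\xi|D|(|D|+d)-\fee(|D|-d)\big]\ \ge\ a_3\xi\big[(|D|-d)^2+2d^2\big]\ \ge\ \tfrac23a_3\xi D^2 .
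\end{equation}
Completing the square in $\nu$, we obtain
\begin{equation}\label{eq:mean}
\E^\pi[\Sigma]=V^O-\E^\pi\int\big[\imp(\nu_t-\nu^*_t)^2+c(Y_t,D_t)\big]\dd t,
\end{equation}
where
\[
\nu^*_t=\frac{a_2\fee(T-t)}{\imp},\qquad V^O=2\fee\,b(Y_0)T+\frac{a_2^2\fee^2T^3}{3\imp}.
\]

The number $V^O$ is the venue's value with an oracle. It cannot earn more, because a certainty equivalent is at most the mean. It earns $V^O$ by paying $\fee\int(\lambda^++\lambda^-)\dd t-\int Y\dd S-V^O$, to which $\nu=\nu^*$, $D=0$ is a best response with $X=0$. The speed $\nu^*$ is the small-noise approximation of \citet{aqsha}, which is exact here.

Let $\psi(z)=(e^{\gamma z}-1-\gamma z)/\gamma$. Given $(\nu,D)$ and a hedge, let $z^i=\alpha^i+\beta^i-\fee-i\,\xi D$ be the LP's loss on an order of side $i$, and set
\[
L=\imp(\nu-\nu^*)^2+c(Y,D)+\frac{\gamma\sigma^2}2(Y-\theta)^2+\sum_{i=\pm}\Big[\lambda^i\psi(z^i)+\alpha^i(\lambda^i-\ell^i)+\beta^i(\lambda^i-a_0)\Big].
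\]
Every term is non-negative. The next three theorems are proved in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:exact}
In the rebalanced pool, under Condition~\ref{c:par},
\[
V^O-V^G=\inf\int L_t\dd t .
\]
The infimum is over bounded deterministic functions $\nu,D,\alpha^\pm,\beta^\pm$ with $|\nu|\le\nu_\infty$ and $\alpha^\pm,\beta^\pm\ge0$, where $\theta_t=a_3\int_t^T(\alpha^-_s-\alpha^+_s)\dd s$.
\end{theorem}

\subsection{Closed-form asymptotics}

We now split each order into $n$ smaller ones. That is, we replace
\[
(a_0,a_1,a_2,a_3,\xi,\fee)\qquad\text{by}\qquad(na_0,\,na_1,\,na_2,\,na_3,\,\xi/n,\,\fee/n),
\]
and denote the resulting values by $V^G_n$ and $V^S_n(K)$. Condition~\ref{c:par}, $c$, $d$, $\nu^*$ and $V^O$ do not change. Let $y_*=Y_0+a_2\fee T^2/(2\imp)$ be the terminal reserve under $\nu^*$, and define
\begin{equation}\label{eq:kappa}
k(p)=\frac1{a_3}\min_{0\le x\le d(y_*)}\sqrt{\gamma\,\big(b(y_*)-a_3x\big)\big(\gamma\sigma^2p^2+4a_3\xi x^2\big)},\qquad\kappa=\int_0^{y_*}k(p)\dd p .
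\end{equation}

\begin{theorem}\label{thm:sqrt}
In the rebalanced pool, assume Condition~\ref{c:par}, and let $K_n$ satisfy $\inf_nK_n>1$ and $K_n=o(\sqrt n)$. Then
\[
\lim_{n\to\infty}\sqrt n\,\big(V^O-V^G_n\big)=\lim_{n\to\infty}\sqrt n\,\big(V^O-V^S_n(K_n)\big)=\kappa>0 .
\]
The second limit is unchanged if the venue is restricted to rewards $F-g+G^\alpha$ with a deterministic hedge $\alpha$.
\end{theorem}

In the nearly optimal policies of the proof, the LP is fully hedged until a final window of length of order $n^{-1/2}$. There she buys back her position, trading price risk against the noise in the order count, much as in \citet{almgren}. She also raises her quote by $x$, which makes buy orders rarer and the settlement less noisy. Taking $x=0$ in \eqref{eq:kappa} gives
\[
\kappa\le\frac{\gamma\sigma^2y_*^2}{2}\cdot\frac{\sqrt{b(y_*)}}{\sigma a_3},
\]
which is the risk premium for holding the terminal reserve unhedged for a time $\sqrt{b(y_*)}/(\sigma a_3)$.

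\subsection{Price-based rewards}

We call a reward \emph{price-based} if $\rew=\phi F+\rew_0(Y,Z)$, where $\phi\in[0,1]$ and $\rew_0$ is any measurable function of the paths of $Y$ and $Z$. Let $\underline y=Y_0-\nu_\infty T>0$.

\begin{theorem}\label{thm:twap}
In the rebalanced pool, assume Condition~\ref{c:par}.
\begin{enumerate}
\item[(a)] For every $n$, every price-based reward that the LP accepts satisfies
\[
V^O-g(\rew)\ \ge\ \frac{\gamma\sigma^2\underline y^2}{8}\,\min\Big\{T,\ \frac{\underline y}{a_3\fee}\Big\}.
\]
\item[(b)] Fix $K>1$, and define $V^P_n(K)$ as $V^S_n(K)$ with price-based rewards only. Then $\liminf_n\big(V^O-V^P_n(K)\big)>0$.
\end{enumerate}
\end{theorem}

\section{Numerical results}\label{sec:num}

We evaluate the non-asymptotic bounds at $n=1$. From the ETH-USDC calibration of \citet{aqsha} we take $T=1$ day, $\sigma=0.0569\times2820$, $Y_0=50{,}000$, $\xi=300$, $\fee=8460$, $a_1=142.7$, $a_2=0$ and $a_3=13.6$. Our own choices are $a_0=1$, a fixed reserve ($\nu_\infty=0$) and $\gamma=10^{-8}$, which is a relative risk aversion of about three on the value of the pool. Condition~\ref{c:par} holds.

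In Theorem~\ref{thm:exact}, take $D=\beta^\pm=0$, $\alpha^+=\fee$ and $\alpha^-=\fee+\ind_{\{t>T-\tau\}}Y_0/(a_3\tau)$. This gives
\[
V^O-V^G\le\frac{\gamma\sigma^2Y_0^2\tau}6+a_1\tau\,\psi\Big(\frac{Y_0}{a_3\tau}\Big).
\]
With $\tau=0.01$, about fourteen minutes, the optimal oracle-free reward loses less than $2{,}040$ USDC. By Theorem~\ref{thm:twap}(a), the guarantee of every accepted price-based reward falls short of $V^O$ by more than $34{,}900$ USDC. For comparison, the risk premium on the unhedged reserve is $\gamma\sigma^2Y_0^2T/2\approx322{,}000$ USDC.

\section{Conclusion}

With convex intensities, a risk-neutral venue that wants a guaranteed expected profit and has no oracle should pass on its fees, charge a rent, and offer a forward settled on order counts. In the rebalanced pool this recovers the value of the oracle at the rate $n^{-1/2}$, while averages of the pool's price do not recover it. Order counts work because the LP can distort them only upwards. We have not treated a risk-averse venue, limited liability, or an LP who can censor orders. We also do not know whether the bound \eqref{eq:tail} can be removed from Theorem~\ref{thm:sqrt}.

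\appendix

\section{Proofs of Theorems~\ref{thm:rep} and~\ref{thm:opt}}\label{app:A}

We use two standard facts. First, a counting process that has an intensity under $\Pb$ also has one under any $\Q\ll\Pb$ \citep[Theorem III.3.17]{jacod}.

Second, a counting process with intensity $\mu$ can be \emph{thinned} to any predictable intensity $0\le\lambda\le\mu$. Attach an independent uniform mark to each jump, reveal it at the time of the jump, and keep the jump if the mark is at most $\lambda/\mu$. In the enlarged filtration the kept jumps have intensity $\lambda$, and martingales of the original filtration remain martingales.

\subsection{Lemmas}

Throughout this subsection we fix a scenario, with probability $\Pb$.

\begin{lemma}\label{lem:fair}
For every hedge, $\bar G^\alpha$ is integrable and $\E[\bar G^\alpha]\le0$.
\end{lemma}

\begin{proof}
Integrability follows from (iii). We rewrite the payoff as
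\begin{equation}\label{eq:G2}
\bar G^\alpha=\theta_0S_0+\int S_t\dd\theta_t-\sum_j\int\alpha^j_t\,\big(\mathrm d\bar N^{i(j)}_t-(u^j_t+v_jS_t)\dd t\big).
\end{equation}
The sum has non-negative mean, since each line lies below the corresponding intensity. For $t<T$, Fubini's theorem and the martingale property give $\theta_0S_0+\E\int_0^tS\dd\theta=\E[\theta_tS_t]$. Now $|\theta_t|\le C(T-t)$, and $(T-t)\,\E|S_t|\le\E\int_t^T|S_s|\dd s$, which tends to zero as $t\uparrow T$. So the first two terms of \eqref{eq:G2} have total mean zero.
\end{proof}

The next lemma is the converse: if no hedge is profitable under $\Q$, then the LP can forge $\Q$.

\begin{lemma}\label{lem:forge}
Let $\Q\ll\Pb$ be a probability under which $\bar N^\pm_T$ and every $\int|u^j_t|\dd t$ are integrable. Suppose that $\E^\Q[\bar G^\alpha]\le0$ for every hedge. Then the law of the record under $\Q$ is its law in some scenario.
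\end{lemma}

\begin{proof}
Let $\mu^\pm$ be the $\Q$-intensities of $\bar N^\pm$. In this proof, $L^1$ and $L^\infty$ are spaces of predictable processes under $\mathrm dt\otimes\mathrm d\Q$. The hypothesis says that, for every hedge,
\begin{equation}\label{eq:polar}
\theta_0S_0\le\sum_j\E^\Q\int\alpha^j_t\,\big(\mu^{i(j)}_t-u^j_t\big)\dd t .
\end{equation}
For a line with $v_j=0$ this gives $\mu^{i(j)}\ge u^j$. For the other lines, put $P^j=(\mu^{i(j)}-u^j)/v_j\in L^1$.

\emph{Step 1: a bid and an ask.} Let $J$ be a finite set of lines with slopes of both signs, and set
\[
A=\min_{j\in J,\ v_j>0}P^j,\qquad B=\max_{j\in J,\ v_j<0}P^j .
\]
Let $w^1,w^2\ge0$ be bounded and predictable, and suppose that $\int(w^1-w^2)\dd t$ equals a constant $-\theta_0$, $\Q$-a.s. At each time, put weight $w^1/|v_j|$ on the first line that attains $B$, and weight $w^2/v_j$ on the first line that attains $A$. Then $\dot\theta=w^1-w^2$. The closing rule turns these weights into a hedge, and changes them only on a $\Q$-null set. So \eqref{eq:polar} gives
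\begin{equation}\label{eq:spread}
\E^\Q\int\big[w^1_t(B_t-S_0)-w^2_t(A_t-S_0)\big]\dd t\le0 .
\end{equation}
Taking $w^1=w^2$ shows that $B\le A$. Hence $\mathcal K_J=\{x\in L^1:B\le x\le A\}$ is non-empty. It is convex, closed and uniformly integrable, and therefore weakly compact.

\emph{Step 2: separation.} Define
\[
\mathcal U=\Big\{w\in L^\infty:\int w_t\dd t\text{ is $\Q$-a.s.\ constant}\Big\},\qquad
\mathcal M=\Big\{x\in L^1:\E^\Q\int w_t(x_t-S_0)\dd t=0\ \ \forall w\in\mathcal U\Big\}.
\]
The subspace $\mathcal U$ is weak-star closed. Indeed, it is the common kernel of the weak-star continuous maps $w\mapsto\E^\Q[\zeta\int w\dd t]$, where $\zeta$ ranges over bounded centred random variables.

Suppose that $\mathcal K_J\cap\mathcal M$ is empty. Strict separation gives $w\in L^\infty$ that annihilates $\mathcal M-S_0$ and satisfies
\[
\min_{x\in\mathcal K_J}\E^\Q\int w_t(x_t-S_0)\dd t>0 .
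\]
Since $\mathcal U$ is weak-star closed, $w\in\mathcal U$. The minimum is the left side of \eqref{eq:spread} when $w^1$ and $w^2$ are the positive and negative parts of $w$, which is a contradiction.

The weakly compact sets $\mathcal K_J\cap\mathcal M$ are thus non-empty. They decrease as $J$ grows, so they have a common element $x$. It satisfies $u^j+v_jx\le\mu^{i(j)}$ for all $j$, that is,
\begin{equation}\label{eq:below}
\lambda^\pm_t(x_t)\le\mu^\pm_t\qquad\mathrm dt\otimes\mathrm d\Q\text{-a.e.}
\end{equation}

\emph{Step 3: $x$ is a martingale.} Write $x_I$ for the average of $x$ over an interval $I$. Let $s<T$, $E\in\mathcal F_s$ and $I,I'\subset(s,T]$. The process $\ind_E(\ind_I/|I|-\ind_{I'}/|I'|)$ belongs to $\mathcal U$. Hence $\tilde S_s=\E^\Q[x_I\mid\mathcal F_s]$ does not depend on the choice of $I\subset(s,T]$. By the tower property, $\tilde S$ is a $\Q$-martingale on $[0,T)$, and we take a c\`adl\`ag version in the $\Q$-completed filtration.

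The choice $w\equiv1$ gives $\tilde S_0=S_0$. Moreover, $x-\tilde S_-$ integrates to zero over every rectangle $(s,s']\times E$ with $s'<T$ and $E\in\mathcal F_s$. Therefore $x=\tilde S_-$ a.e., and in particular $\E^\Q\int|\tilde S_t|\dd t<\infty$.

\emph{Step 4: the forgery.} By \eqref{eq:below}, we can thin $\bar N^\pm$ under $\Q$ to the intensities $\lambda^\pm_t(\tilde S_{t-})$. We declare the kept orders genuine and attribute all other orders to the LP. With $\tilde S$ as the external price this is a scenario, and the record has not changed.
\end{proof}

Let $\mathbb H$ be the space of random variables with finite exponential moments of all orders, with the norm $\|U\|=\inf\{r>0:\E[e^{|U|/r}]\le2\}$. This is an Orlicz heart, and the next argument is the usual one for such spaces \citep{cheridito}.

\begin{lemma}\label{lem:sep}
Let $\mathbb X$ be $L^1(\Pb)$ or $\mathbb H$, and suppose that it contains $\bar N^\pm_T$ and every $\int|u^j_t|\dd t$. Let $\mathcal O\subset\mathbb X$ be non-empty, open, convex, and stable under the addition of non-negative elements. Suppose that $\mathcal O$ contains no payoff $\bar G^\alpha$. Then there is a probability $\Q\ll\Pb$ with $\mathbb X\subset L^1(\Q)$, such that $\E^\Q[U]\ge0$ for all $U\in\mathcal O$, and the law of the record under $\Q$ is its law in some scenario.
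\end{lemma}

\begin{proof}
The payoffs $\bar G^\alpha$ form a convex cone in $\mathbb X$. The Hahn--Banach theorem gives a non-zero continuous linear functional that is non-positive on this cone and non-negative on $\mathcal O$. It is a positive functional because of the stability of $\mathcal O$. In both spaces, truncations of an element converge to it, and $\|\ind_E\|\to0$ as $\Pb(E)\to0$. So the functional is a positive multiple of $\E^\Q$, for a probability $\Q\ll\Pb$ that integrates every element of $\mathbb X$. Lemma~\ref{lem:forge} applies to $\Q$.
\end{proof}

\subsection{Representation and optimality}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rep}}]
Put $U_0=\rew-F+g$. If the infimum vanishes in every scenario, then $U_0\le\bar G^\alpha+(U_0-\bar G^\alpha)^+$ and Lemma~\ref{lem:fair} give $\E[U_0]\le0$ in every scenario. This is the inequality $g(\rew)\ge g$.

Conversely, let $g(\rew)\ge g$, so that $U_0^+$ is integrable in every scenario. Suppose that the infimum equals $\delta>0$ in some scenario. Apply Lemma~\ref{lem:sep} to
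\[
\mathcal O=\big\{U\in L^1(\Pb):\E[(U_0-U)^+]<\delta\big\}.
\]
This set contains $\max\{U_0,-l\}-\delta/2$ for each $l>0$. Letting $l\to\infty$, we get $\E^\Q[U_0]\ge\delta/2$. But $U_0$ is a function of the record, whose law under $\Q$ comes from a scenario. Hence $\E^\Q[U_0]\le0$, which is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:opt}}]
Fix $\pi$ and let $g_\pi=\sup_\alpha\CE^\pi(\Sigma+\bar G^\alpha)$, which is finite. The map $U\mapsto\CE^\pi(\Sigma+U)$ is finite, concave and increasing on $\mathbb H$. It is locally bounded below by the Cauchy--Schwarz inequality, and so it is continuous. Apply Lemma~\ref{lem:sep} to $\mathcal O=\{U\in\mathbb H:\CE^\pi(\Sigma+U)>g_\pi\}$. For any $U\in\mathbb H$ and $\varepsilon>0$, this set contains $U-\CE^\pi(\Sigma+U)+g_\pi+\varepsilon$. Therefore
\[
\CE^\pi(\Sigma+U)\le g_\pi+\E^\Q[U]\qquad\text{for all }U\in\mathbb H .
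\]
Let $U_0=\rew-F$. Since the law of the record under $\Q$ comes from a scenario, $\E^\Q[U_0]\le-g$. Take $U=\max\{\min\{U_0,l'\},-l\}$ and let $l\to\infty$. By monotonicity,
\[
\CE^\pi\big(\Sigma+\min\{U_0,l'\}\big)\le g_\pi-g .
\]
If $\CE^\pi(\Sigma+U_0)=-\infty$, then \eqref{eq:dom} is trivial. Otherwise it follows by dominated convergence as $l'\to\infty$. Taking the supremum over $\pi$ in \eqref{eq:dom} shows that every accepted reward has $g(\rew)\le g^*$.

By Condition~\ref{c:LP}, under $\rew^*$ the LP can obtain $\Sigma-g^*+\bar G^\alpha$ for any strategy and any hedge, so she accepts $\rew^*$. In any scenario the closing rule produces a hedge $\alpha$, and $F-\rew^*\ge g^*-\bar G^\alpha$. Lemma~\ref{lem:fair} then gives $g(\rew^*)\ge g^*$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:exact}, \ref{thm:sqrt} and~\ref{thm:twap}}\label{app:B}

\subsection{The exact value}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
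By \eqref{eq:G2} and integration by parts,
\[
\Sigma+\bar G^\alpha=-\imp\int\nu^2\dd t+\sigma\int(Y-\theta)\dd W+\sum_i\Big[\int(\alpha^i\ell^i+\beta^ia_0)\dd t-\int z^i\dd\bar N^i\Big].
\]
Let $\mathcal E$ be the Dol\'eans-Dade exponential of
\[
-\gamma\sigma\int_0^\cdot(Y-\theta)\dd W+\sum_i\int_0^\cdot(e^{\gamma z^i}-1)(\mathrm d\bar N^i-\lambda^i\dd t).
\]
Its integrands and the intensities are bounded, so $\E^\pi[\mathcal E_T]=1$. Using $\sum_i\lambda^i(\fee+i\xi D)=2\fee b-c$ and the square completed in \eqref{eq:mean}, we obtain
\begin{equation}\label{eq:exp}
e^{-\gamma(\Sigma+\bar G^\alpha)}=\mathcal E_T\,\exp\Big\{-\gamma\Big(V^O-\int L_t\dd t\Big)\Big\}.
\end{equation}
Each path of the controls is admissible in the deterministic problem. Hence $\CE^\pi(\Sigma+\bar G^\alpha)\le V^O-\inf\int L\dd t$. Conversely, deterministic controls are realized by Poisson processes independent of $W$, and for them $\CE^\pi(\Sigma+\bar G^\alpha)=V^O-\int L\dd t$. Theorem~\ref{thm:opt} completes the proof.
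\end{proof}

\subsection{Lemmas}

From now on $a_0,\dots,a_3,\xi,\fee,b,\ell^\pm,\lambda^\pm$ keep their values for $n=1$. In the $n$th market the intensities are $n\lambda^\pm$, the sum in $L$ is multiplied by $n$, and
\[
\dot\theta=na_3(\alpha^+-\alpha^-),\qquad z^i=\alpha^i+\beta^i-(\fee+i\xi D)/n .
\]
Constants $C$ never depend on $n$, the reward or the strategy.

The lower bounds come from an LP who behaves as if the price were lower than it is by a deterministic amount $h_t$. A \emph{shift} is a non-decreasing Lipschitz function $h$ on $[0,T]$ with $h_0=0$. For a path of $(\nu,D)$, define
\[
\Phi_n(h)=\int\Big[\imp(\nu-\nu^*)^2+c(Y,D)+Y\dot h-\frac{\dot h^2}{2\gamma\sigma^2}-\frac{n\,a_3^2h^2}{2\gamma\lambda^-(Y,D)}\Big]\dd t .
\]

\begin{lemma}\label{lem:shift}
Let $\delta>0$. There are constants $\tau,C$ and, for all large $n$, a shift $h$ that vanishes before $T-\tau/\sqrt n$, has $\dot h\le C$, and satisfies
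\[
\Phi_n(h)\ge\frac{\kappa-\delta\,k(y_*)}{\sqrt n}-\frac Cn\qquad\text{for every path of }(\nu,D).
\]
\end{lemma}

\begin{proof}
On $[0,\infty)$ the function $k$ is continuous, strictly increasing and unbounded, with $k(0)=0$. Let $q$ be its inverse. Let $\eta$ solve $\eta'=\gamma\sigma^2(q(\eta)+\delta)$ with $\eta(0)=0$, and let $\tau$ be the time at which it reaches $k(y_*)$. On the window $[T-\tau/\sqrt n,T]$, set $h_t=n^{-1/2}\eta(\tau-\sqrt n(T-t))$.

We claim that, for $0\le\eta\le k(y_*)$, every feasible reserve $y$ and every $D$,
\begin{equation}\label{eq:conj}
\frac{a_3^2\eta^2}{2\gamma\lambda^-(y,D)}-c(y,D)\le\frac{\gamma\sigma^2}2q(\eta)^2+C|y-y_*| .
\end{equation}
By \eqref{eq:c}, projecting $D$ onto $[-d(y),0]$ increases neither $c$ nor $\lambda^-$. So we may assume that $D=-x$ with $0\le x\le d(y)$. Then $\lambda^-=b(y)-a_3x\ge a_0$ and $c=2a_3\xi x^2$. Replacing $(y,x)$ by $(y_*,\min\{x,d(y_*)\})$ changes the left side by at most $C|y-y_*|$. For $y=y_*$, the claim follows from $\eta=k(q(\eta))$ and the definition \eqref{eq:kappa}.

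Let $\omega$ be the supremum of $|Y_t-y_*|$ over the window, and let $\|\cdot\|$ be the norm of $L^2[0,T]$. Using $c\ge0$ outside the window and \eqref{eq:conj} inside it,
\begin{align*}
\sqrt n\,\big(\Phi_n(h)-\imp\|\nu-\nu^*\|^2\big)
&\ge y_*k(y_*)-\int_0^\tau\Big[\frac{\eta'^2}{2\gamma\sigma^2}+\frac{\gamma\sigma^2}2q(\eta)^2\Big]\dd s-C\omega\\
&\ge y_*k(y_*)-\int_0^{k(y_*)}\big(q(\eta)+\delta\big)\dd\eta-C\omega\\
&=\kappa-\delta\,k(y_*)-C\omega .
\end{align*}
The last step is the formula for the integral of an inverse function. Finally, $\omega\le C(n^{-1/2}+\|\nu-\nu^*\|)$, so $C\omega/\sqrt n\le\imp\|\nu-\nu^*\|^2+C'/n$.
\end{proof}

\begin{lemma}\label{lem:foc}
There is a constant $C_0$, depending only on the parameters for $n=1$, with the following property. Let $\pi$ be a best response to $\rew$ in the $n$th market, with finite certainty equivalent and $M\in L^2$. Then, for every shift $h$,
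\begin{equation}\label{eq:foc}
\E^\pi[M\varsigma]\ge\gamma\,\E^\pi\Big[M\Big(\int Y\dot h\dd t-C_0\,\Xi\Big)\Big],
\end{equation}
where
\[
\varsigma=-\frac1\sigma\int\dot h\dd W+\int\frac{a_3h}{\lambda^-}\,\ind_{\{D\ge-d(Y)\}}\,(\mathrm d\bar N^--n\lambda^-\dd t),\qquad
\Xi=\frac1n\int h\,(\mathrm d\bar N^++\mathrm d\bar N^-).
\]
\end{lemma}

\begin{proof}
For $0<\varepsilon\le1$, let $\Lambda^\varepsilon$ be the Dol\'eans-Dade exponential of $\varepsilon\varsigma^\varepsilon$, where
\[
\varsigma^\varepsilon=-\frac1\sigma\int_0^\cdot\dot h\dd W+\int_0^\cdot\frac{\lambda^-(Y,D+\varepsilon h)-\lambda^-(Y,D)}{\varepsilon\,\lambda^-(Y,D)}\,\big(\mathrm d\bar N^--n\lambda^-(Y,D)\dd t\big).
\]
Under the probability with density $\Lambda^\varepsilon_T$, the process $W+\varepsilon h/\sigma$ is a Brownian motion and $\bar N^-$ has intensity $n\lambda^-(Y,D+\varepsilon h)$. The intensity of $\bar N^+$ is unchanged. We thin $\bar N^+$ to the smaller intensity $n\lambda^+(Y,D+\varepsilon h)$ and attribute the discarded orders to the LP. This is a strategy in $\mathcal A$ with external price $S+\varepsilon h$ and the same record, so $F$ and $\rew$ do not change.

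An order is discarded with probability at most $\varepsilon a_3h/a_0$. This can happen only if $\lambda^+>a_0$, and then $\fee+\xi D\le C$. If $N^\circ$ orders are discarded, the new wealth $X^\varepsilon$ therefore satisfies
\[
X^\varepsilon-X\ge\varepsilon\int Y\dot h\dd t-\frac{\varepsilon\xi}n\int h\dd\bar N^--\frac CnN^\circ .
\]
The average of $e^{\gamma CN^\circ/n}$ over the marks is at most $\exp\{(e^{\gamma C/n}-1)\,\varepsilon a_3a_0^{-1}\int h\dd\bar N^+\}$. So, for a suitable $C_0$ and with $\Gamma=\int Y\dot h\dd t-C_0\Xi$, the optimality of $\pi$ gives
\[
\E^\pi\big[M\,(\Lambda^\varepsilon_Te^{-\gamma\varepsilon\Gamma}-1)\big]\ge0 .
\]
For fixed $n$ and $\pi$ the intensities are bounded. The integrands of $\varsigma^\varepsilon$ are bounded uniformly in $\varepsilon$ and converge pointwise to those of $\varsigma$. Hence $(\Lambda^\varepsilon_T-1)/\varepsilon=\int\Lambda^\varepsilon_-\dd\varsigma^\varepsilon$ is bounded in every $L^r$, and converges to $\varsigma$ by the It\^o isometry. Also, $\Gamma$ has finite exponential moments of all orders. Thus $(\Lambda^\varepsilon_Te^{-\gamma\varepsilon\Gamma}-1)/\varepsilon\to\varsigma-\gamma\Gamma$ in $L^2$, and \eqref{eq:foc} follows.
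\end{proof}

\subsection{The square-root law}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sqrt}}]
We have $\kappa>0$ because $y_*>0$ and $k(p)\ge\gamma\sigma\sqrt{a_0}\,p/a_3$.

\emph{Step 1: upper bound on $V^O-V^G_n$.} Let
\[
f(p,x,w)=\frac{\gamma\sigma^2p^2}2+2a_3\xi x^2+\frac{\gamma\,(b(y_*)-a_3x)\,w^2}{2a_3^2}.
\]
Then $k(p)$ is the infimum of $f/w$ over $0\le x<d(y_*)$ and $w>0$. Fix $\varepsilon>0$. By continuity and compactness, there are step functions $x(p)\in[0,d(y_*))$ and $w(p)>0$ with $\int_0^{y_*}(f/w)\dd p\le\kappa+\varepsilon$.

Let $p_t$ be zero until a final window, in which it solves $\dot p=\sqrt n\,w(p)$ and reaches $y_*$ at time $T$. The window has length of order $n^{-1/2}$. Take $\nu=\nu^*$, $\beta^\pm=0$ and $\alpha^+=\nu^*/(na_3)$. Before the window take $D=\alpha^-=0$. Inside it take
\[
D=-x(p),\qquad\alpha^-=\frac{w(p)}{a_3\sqrt n}.
\]
Then $Y-\theta=p$, and $\lambda^\pm=\ell^\pm$ for large $n$. We have $L=O(1/n)$ before the window and $L=f+O(n^{-1/2})$ inside it. Hence $\sqrt n\int L\dd t\to\int_0^{y_*}(f/w)\dd p\le\kappa+\varepsilon$, and Theorem~\ref{thm:exact} gives $\limsup\sqrt n(V^O-V^G_n)\le\kappa$.

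\emph{Step 2: upper bound on $V^O-V^S_n(K_n)$.} Freeze the hedge $\alpha$ of Step~1, and let $I_n$ be the infimum of $\int L\dd t$ over deterministic $(\nu,D)$. At $D=0$ we have $L\le C$ for every feasible $(\nu,Y)$. So, by \eqref{eq:c}, the pointwise minimizers in $D$ satisfy $|D|\le C$, and we select one measurably. The remaining functional of $\nu$ is weakly lower semicontinuous on the weakly compact set $\{|\nu|\le\nu_\infty\}$. Therefore $I_n$ is attained.

Offer the reward $\rew=F-(V^O-I_n)+G^\alpha$. By \eqref{eq:exp} and $G^\alpha\le\bar G^\alpha$, every strategy has a non-positive certainty equivalent. The deterministic minimizer, with no anonymous orders from the LP, has certainty equivalent zero and is thus a best response. By Lemma~\ref{lem:fair}, the venue earns at least $V^O-I_n$ in expectation, and $I_n\le(\kappa+\varepsilon+o(1))/\sqrt n$ by Step~1.

For this response $M=\mathcal E_T$, and the $z^i$ are bounded uniformly in $n$. Hence
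\[
\log\E^\pi[M^2]=\int\Big[\gamma^2\sigma^2(Y-\theta)^2+n\sum_i\lambda^i(e^{\gamma z^i}-1)^2\Big]\dd t\le CI_n\to0,
\]
and \eqref{eq:tail} holds with $K=K_n$ for large $n$.

\emph{Step 3: lower bound on $V^O-V^G_n$.} Take the shift of Lemma~\ref{lem:shift}. It satisfies
\begin{equation}\label{eq:h}
\sup h\le Cn^{-1/2},\qquad\int h\dd t\le Cn^{-1},\qquad\int h^2\dd t\le Cn^{-3/2}.
\end{equation}
Consider any deterministic controls. Since $h_0=\theta_T=0$, integration by parts gives $\int\theta\dot h\dd t=na_3\int h(\alpha^--\alpha^+)\dd t$. Consequently,
\[
\int Y\dot h\dd t\le\int\Big[\frac{\gamma\sigma^2}2(Y-\theta)^2+\frac{\dot h^2}{2\gamma\sigma^2}+na_3h\,\alpha^-\Big]\dd t .
\]
Let $\chi=(a_3h-\lambda^-+\ell^-)^+$, so that $0\le\chi\le a_3h$. If $\chi>0$, then $\ell^->a_0-a_3h$, and so $D\ge-C$. Since $\psi(z)\ge\gamma(\max\{z,0\})^2/2$,
\[
a_3h\,\alpha^--\alpha^-(\lambda^--\ell^-)\le\chi\,(\alpha^-+\beta^-)=\chi z^-+\chi\,\frac{\fee-\xi D}n\le\lambda^-\psi(z^-)+\frac{a_3^2h^2}{2\gamma\lambda^-}+\frac{Ch}n .
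\]
The last two displays and \eqref{eq:h} give $\Phi_n(h)\le\int L\dd t+C/n$. By Lemma~\ref{lem:shift} with $\delta\downarrow0$, we obtain $\liminf\sqrt n(V^O-V^G_n)\ge\kappa$.

\emph{Step 4: lower bound on $V^O-V^S_n(K_n)$.} Let $(\rew,\pi)$ be admissible for $V^S_n(K_n)$. We drop the superscript $\pi$ and put $\varrho=\E[M-1-\log M]\ge0$. Since $X=\CE(X)-\gamma^{-1}\log M$, equation \eqref{eq:mean} gives
\begin{equation}\label{eq:loss}
V^O-\E[F-\rew]=\CE(X)+\frac\varrho\gamma+\E\int\big[\imp(\nu-\nu^*)^2+c(Y,D)\big]\dd t .
\end{equation}
We may assume that this is at most $\kappa/\sqrt n$, since otherwise there is nothing to prove. All terms are non-negative, so \eqref{eq:c} and Pinsker's inequality give
\[
\E\int D^2\dd t\le Cn^{-1/2},\qquad\E|M-1|\le\sqrt{2\varrho}\le Cn^{-1/4}.
\]
We apply Lemma~\ref{lem:foc} with the shift of Step~3, and estimate the two sides of \eqref{eq:foc}.

For the right side, note that $\lambda^++\lambda^-\le C(1+|D|)$. By \eqref{eq:h} and the Cauchy--Schwarz inequality, the compensator $\int h(\lambda^++\lambda^-)\dd t$ of $\Xi$ has $L^2$ norm at most $C/n$. The martingale part of $\Xi$ has variance $n^{-1}\E\int h^2(\lambda^++\lambda^-)\dd t\le Cn^{-5/2}$. Thus $\E[M\Xi]\le CK_n/n$. Since $0\le\int Y\dot h\dd t\le Cn^{-1/2}$, we get
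\begin{equation}\label{eq:right}
\E[M\varsigma]\ge\gamma\,\E\int Y\dot h\dd t-C\big(n^{-3/4}+K_n/n\big).
\end{equation}

For the left side, $\varsigma$ is the terminal value of a martingale with jumps at most $Cn^{-1/2}$. Its predictable quadratic variation is at most
\[
\int\Big[\frac{\dot h^2}{\sigma^2}+\frac{na_3^2h^2}{\lambda^-}\Big]\dd t\le Cn^{-1/2}.
\]
The Burkholder--Rosenthal inequality gives $\E|\varsigma|^r\le C_rn^{-r/4}$ for $r\ge2$. Next, for all $M>0$ and $x\in\R$,
\[
Mx\le(M-1-\log M)+x+\tfrac12x^2+4|x|^3+8Mx^4 .
\]
For $|x|\le1/2$, this follows from $\log(M(1-x))\le M(1-x)-1$ and the series of $\log(1-x)$. For $|x|>1/2$, it follows from $Mx\le8Mx^4$ and $x+4|x|^3\ge0$. Taking $x=\varsigma$, we obtain
\begin{equation}\label{eq:left}
\E[M\varsigma]\le\varrho+\frac12\,\E\int\Big[\frac{\dot h^2}{\sigma^2}+\frac{na_3^2h^2}{\lambda^-}\Big]\dd t+C\big(n^{-3/4}+K_n/n\big).
\end{equation}

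Combining \eqref{eq:loss}, \eqref{eq:right} and \eqref{eq:left},
\[
V^O-\E[F-\rew]\ge\E[\Phi_n(h)]-C\big(n^{-3/4}+K_n/n\big).
\]
The error is $o(n^{-1/2})$, uniformly in $(\rew,\pi)$. Lemma~\ref{lem:shift} with $\delta\downarrow0$ completes the proof.
\end{proof}

\subsection{Price-based rewards}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:twap}}]
(a) The product $a_3\fee$ does not change with $n$, so we may take $n=1$. Fix a strategy $\pi$, a real $g\le g(\rew)$ and a shift $h$. Let $\Q$ have as its density the Dol\'eans-Dade exponential of $-\sigma^{-1}\int\dot h\dd W$. Under $\Q$ the process $S+h$ is a martingale and $\bar N^\pm$ keep their intensities. The relative entropy of $\Q$ is $\int\dot h^2/(2\sigma^2)\dd t$.

Keep $(Y,Z)$, and replace all orders by new, conditionally Poisson orders with intensities $\lambda^\pm(Y,D+h)$. Under $\Q$ this is a scenario with external price $S+h$. Let $\bar F=\fee(\bar N^+_T+\bar N^-_T)\le F$ be the fees on the original genuine orders. Since $\lambda^++\lambda^-$ is $a_3$-Lipschitz in $D$, the guarantee in the new scenario gives
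\[
\E^\Q[\rew_0]\le(1-\phi)\,\E^\Q[\bar F]+a_3\fee\int h\dd t-g .
\]
As in \eqref{eq:mean}, $\E^\Q[\Sigma]\le V^O-\int\underline y\,\dot h\dd t$. Also $X\le\Sigma-(1-\phi)\bar F+\rew_0$. Jensen's inequality under $\Q$ now gives
\[
\CE^\pi(X)\le\E^\Q[X]+\int\frac{\dot h^2}{2\gamma\sigma^2}\dd t\le V^O-g-\int\Big[\underline y\,\dot h-\frac{\dot h^2}{2\gamma\sigma^2}-a_3\fee\,h\Big]\dd t .
\]
Take $h_t=\frac12\gamma\sigma^2\underline y\,(t-T+\tau)^+$ with $\tau=\min\{T,\underline y/(a_3\fee)\}$. The last integral is then at least $\gamma\sigma^2\underline y^2\tau/8$. The supremum over $\pi$ of the left side is non-negative, which proves (a).

(b) Suppose that the loss \eqref{eq:loss} tends to zero along a sequence of admissible price-based pairs with $n\to\infty$. Then $\E\int D^2\dd t\to0$ and $M\to1$ in $L^1$. By \eqref{eq:tail}, $M\to1$ in $L^{3/2}$ as well.

Fix $\tau\in(0,T]$ and let $h_t=(t-T+\tau)^+$. We change the deviation in the proof of Lemma~\ref{lem:foc} in two ways. First, the discarded sell orders are deleted from the record. Second, the change of measure acts on $\bar N^-$ only on $\{D>n\}$. On $\{D\le n\}$ we instead add conditionally Poisson genuine buy orders, with intensity
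\[
n\big(\lambda^-(Y,D+\varepsilon h)-\lambda^-(Y,D)\big)\le n\varepsilon a_3h .
\]
This is again a strategy with external price $S+\varepsilon h$. The paths of $Y$ and $Z$ do not change, so neither does $\rew_0$.

A deleted order costs the LP $(\phi\fee+\xi D)/n\le C/n$, as before. An added order costs her at most $\xi(\max\{D,0\}+T)/n$, which is bounded because $D\le n$. Averaging over the added orders therefore multiplies the bound on $e^{-\gamma X^\varepsilon}$ by at most $\exp\{\varepsilon C\int h(1+|D|)\dd t\}$. Letting $\varepsilon\downarrow0$ as in Lemma~\ref{lem:foc}, we obtain
\[
\E[M\varsigma']\ge\gamma\,\E\Big[M\Big(\int Y\dot h\dd t-C_0\Xi-C\int h(1+|D|)\dd t\Big)\Big].
\]
Here $\varsigma'$ is $\varsigma$ with its indicator replaced by $\ind_{\{D>n\}}$, and $C$ does not depend on $\tau$.

On $\{D>n\}$ we have $\lambda^-\ge a_3n$. So the jumps and the predictable quadratic variation of $\varsigma'$ are bounded uniformly in $n$, and $\varsigma'$ is bounded in $L^3$. Hence $\E[M\varsigma']=\E[(M-1)\varsigma']\to0$.

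On the right side, $\int Y\dot h\dd t\ge\underline y\tau$, and the compensator of $\Xi$ is at most $C\int h(1+|D|)\dd t$. Both $\int h|D|\dd t$ and the martingale part of $\Xi$ tend to zero in $L^2$, while $\int h\dd t=\tau^2/2$. In the limit we get $0\ge\underline y\,\tau-C\tau^2$, which is false for small $\tau$.
\end{proof}

\end{document}
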